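# Time-Invariant State Space Models over Wrap-Around Integers: Satisfiability and the Counting Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alsmann and Lange asked whether the linearity of time-invariant State Space Models (SSM) makes their fixed-width satisfiability problem easier than that of SSM with input-dependent diagonal gates. We answer this question for two's-complement integers with wrap-around, where the quantised recurrence remains exactly linear. For every fixed number $L\ge2$ of layers, satisfiability of time-invariant SSM is $\mathrm{NP}^{\oplus\mathrm P}$-complete at constant bit-width $b\ge3$. At unary bit-width it is complete for the class $\mathrm{NP}^{\mathrm C_{L-1}\mathrm P}$ of the counting hierarchy. With binary bit-width and unrestricted depth it is complete for exponential time with polynomially many majority quantifiers. With input-dependent gates these problems are PSPACE-, PSPACE- and EXPSPACE-complete. The upper bounds rest on a compression theorem: in this arithmetic, a satisfiable time-invariant SSM of dimension $d$ accepts a word with a straight-line program of size $O((Ldb)^2)$. With input-dependent gates, exponential size can be necessary. The restriction on the arithmetic matters, since saturation or downward rounding restores PSPACE- and EXPSPACE-hardness.

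## 1 Introduction

A State Space Model processes a word through layers, each consisting of a recurrence and a pointwise neural network. Its satisfiability problem asks whether some word is accepted. This is the basic task in searching for a counterexample to a safety property.

Alsmann and Lange [1] placed satisfiability over fixed-width arithmetic in PSPACE for constant or unary bit-width, and in EXPSPACE for binary bit-width. They proved PSPACE-hardness for input-dependent diagonal gates. For time-invariant gates they obtained NP-hardness when the bit-width is part of the input. They observed that time-invariant updates are affine, and asked whether this allows better upper bounds or whether the lower bounds can be raised.

A quantised time-invariant update need not be affine, because rounding and saturation are non-linear. We therefore study integer arithmetic modulo $2^b$, where it is affine. The pointwise networks remain non-linear. In this setting the PSPACE bound drops into the counting hierarchy at every fixed depth, and the EXPSPACE bound drops to a counting class even at unrestricted depth. We prove matching lower bounds, which show how far the improvement goes. At unary bit-width, each layer after the first adds exactly one majority quantifier.

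These improvements are strict only if the complexity classes involved differ. The structural difference behind them is unconditional: time-invariant SSM in this arithmetic have accepted words of polynomial compressed size, while SSM with input-dependent gates need not.

**Related Work.** The closest work is [1], whose model and problems we use. Quantised feedforward networks are treated in [2]. The expressiveness of SSM has been studied through circuits [13], temporal logics [3] and algebra. In particular, Shakerinava et al. [17] relate depth to subnormal series with abelian factors, and Nowak et al. [14] show that expressiveness depends on the arithmetic. These results concern recognisable languages rather than the complexity of satisfiability.

Compressed witnesses go back to Babai and Szemerédi [4] for groups, and Fleischer [11] uses them for intersection problems over semigroups. The bound of [4] is polynomial in the logarithm of the group order. This is too large here, as two layers can already generate $\mathbb Z_2\wr\mathbb Z_{2^b}$. We combine their doubling idea with Schreier generators and the argument of Fitting's lemma, one layer at a time. Counting classes also arise from compressed word problems in wreath products [6]. Our lower bounds use uncomputation in the sense of Bennett [8] and the prime-cycle encoding of Stockmeyer and Meyer [18].

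## 2 Preliminaries

**Wrap-Around Arithmetic.** Let $b\ge3$ and $R=\mathbb Z/2^b\mathbb Z$. We identify $R$ with $\{-2^{b-1},\dots,2^{b-1}-1\}$. Sums and products are taken in $R$. Comparisons and $\mathit{relu}(z)=\max(0,z)$ use the signed representative. All constants of a model are integers written in binary. Bit $0$ is the least significant bit, and $[E]\in\{0,1\}$ is the truth value of $E$. We use this arithmetic unless stated otherwise.

**Feedforward Neural Networks.** An FNN is a layered network whose nodes apply $\mathit{relu}$ to an affine function of their inputs.

**Lemma 1.** *FNN of polynomial size compute*

1. *any given Boolean circuit, on inputs from $\{0,1\}$;*
2. *$[z\le0]$ for all $z$, and $[z<0]$ for even $z$;*
3. *bit $i$ of $z$, for $i\le b-2$.*

*The weights in 1 and 2 do not depend on $b$. Those in 3 have at most $b$ bits.*

*Proof.* A NOR gate is $\mathit{relu}(1-x-y)$. We have $[z\le0]=\mathit{relu}(1-\mathit{relu}(z))$. For even $z$, the sum $z+1$ does not overflow, so $[z<0]=[z+1\le0]$. Finally, $2^{b-1-i}z$ is even and its sign bit is bit $i$ of $z$. ∎

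**State Space Models.** As in [1], an SSM $\mathcal S$ of dimension $d$ and depth $L$ has an embedding $\Sigma\to R^d$, a sequence of $L$ layers, and an output FNN. A layer has an initial state $\mathbf h_0$ and maps inputs $\mathbf x_t$ to outputs $\mathbf z_t$ by
$$\mathbf h_t=\mathit{gate}(\mathbf x_t)\,\mathbf h_{t-1}+\mathit{inc}(\mathbf x_t),\qquad \mathbf z_t=\phi(\mathbf h_t,\mathbf x_t).$$
Here $\mathit{inc}$ is affine and $\phi$ is an FNN. Each layer feeds the next. A non-empty word is accepted if the output at its last position is $1$. We write $|\mathcal S|$ for the length of the description of $\mathcal S$.

In the class $\mathfrak S_{\rm ti}$, every gate is a constant matrix. In $\mathfrak S_{\rm diag}$, every gate is a diagonal matrix whose entries are affine in $\mathbf x_t$. In constructions we describe only the coordinates in use. The others are padded with zeros, and $\phi$ passes on any non-negative values needed by higher layers.

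On a word $a_1\cdots a_n$, the states of a time-invariant SSM satisfy
$$\mathbf h^j_t=A_j\mathbf h^j_{t-1}+f_j(a_t,\mathbf h^1_t,\dots,\mathbf h^{j-1}_t)\qquad(1\le j\le L).\tag{1}$$
Acceptance is a predicate of $(a_n,\mathbf h^1_n,\dots,\mathbf h^L_n)$. This predicate and the $f_j$ are computable in time polynomial in $|\mathcal S|+b$.

Our upper bounds use only these facts. They therefore allow any polynomial-time pointwise functions. They also cover fixed-point formats with wrap-around, provided the gate entries are integers.

**Straight-Line Programs.** A straight-line program (SLP) is an acyclic grammar with one rule $X\to a$ or $X\to YZ$ for each nonterminal. Its size $s$ is the number of rules. It generates a single word, of length at most $2^s$. The length and the letter at a given position are computable in polynomial time.

**Counting Classes.** The quantifier $\mathsf M y$ means "for more than half of all $y$", and $\oplus y$ means "for an odd number of $y$". Variables range over bit strings of a specified length. The counting hierarchy [20] is given by $\mathrm C_0\mathrm P=\mathrm P$ and $\mathrm C_{k+1}\mathrm P=\mathrm{PP}^{\mathrm C_k\mathrm P}$.

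**Theorem 2** ([19], [16]). *Let $\rho$ range over polynomial-time predicates, with quantified strings of polynomial length. The languages in $\mathrm{NP}^{\mathrm C_k\mathrm P}$ are those defined by formulas $\exists y_{k+1}\,\mathsf My_k\cdots\mathsf My_1\,\rho$. Moreover, $\oplus\mathrm P^{\oplus\mathrm P}=\oplus\mathrm P$, so the languages in $\mathrm{NP}^{\oplus\mathrm P}$ are those defined by formulas $\exists y_2\oplus y_1\,\rho$.*

We write $\mathrm{CEXP(poly)}$ for the class of languages $X$ for which there are a polynomial $p$ and a polynomial-time predicate $\rho$ with
$$x\in X\iff \mathsf My_k\cdots\mathsf My_1\ \rho(x,y_1,\dots,y_k),\qquad k=p(|x|),\quad y_i\in\{0,1\}^{2^k}.$$
This is the counting analogue of exponential time with polynomially many alternations (see [12]). It is contained in EXPSPACE.

## 3 Overview

Table 1 lists the completeness results. All reductions are polynomial-time many-one reductions.

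**Table 1.** Satisfiability over wrap-around integers with $b\ge3$. Each problem is complete for the class shown.

| depth | bit-width | $\mathfrak S_{\rm ti}\cap\mathfrak S_{\rm diag}$ | $\mathfrak S_{\rm ti}$ | $\mathfrak S_{\rm diag}$ |
|---|---|---|---|---|
| fixed $L\ge2$ | constant | NP | $\mathrm{NP}^{\oplus\mathrm P}$ | PSPACE |
| fixed $L\ge2$ | unary | $\mathrm{NP}^{\mathrm C_{L-1}\mathrm P}$ | $\mathrm{NP}^{\mathrm C_{L-1}\mathrm P}$ | PSPACE |
| unrestricted | constant or unary | PSPACE | PSPACE | PSPACE |
| unrestricted | binary | CEXP(poly) | CEXP(poly) | EXPSPACE |

Section 4 proves that time-invariant SSM have compressed witnesses (Theorem 4). Section 5.1 evaluates an SSM on such a witness by one exponential sum per layer (Theorems 5 and 6).

Section 5.2 shows that one layer can evaluate one quantifier (Lemma 7). This gives the matching lower bounds (Theorems 8 and 9). We then show that a single non-linear state coordinate restores PSPACE- and EXPSPACE-hardness (Theorem 10) and rules out compression (Corollary 12).

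## 4 Compressed Witnesses

Fix a time-invariant SSM in the form (1), and put $e=db$ and $m=Le$. The chain of groups
$$R^d\supseteq A_jR^d\supseteq A_j^2R^d\supseteq\cdots$$
stabilises within $e$ steps, since a strict inclusion at least halves the cardinality. Hence $A_j$ permutes $U_j=A_j^eR^d$.

Let $\pi$ be the least common multiple of the orders of these $L$ permutations. By Cayley–Hamilton, every power of $A_j$ is an $R$-linear combination of $I,A_j,\dots,A_j^{d-1}$. Each order is therefore at most $2^e$, and $\pi\le2^m$. If the gates are diagonal, then $U_j$ is spanned by the coordinates with odd gate entry, and $\pi$ divides $2^b$.

Write $\mathbf h^j(w)$ for the state of layer $j$ after reading $w$. For words of length at least $m$ and $0\le j\le L$, let $v\equiv_jw$ mean that

- $v$ and $w$ have the same last $m$ letters,
- $|v|\equiv|w|\pmod\pi$, and
- $\mathbf h^i(v)=\mathbf h^i(w)$ for $1\le i\le j$.

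These equivalences are preserved when the same word is appended to both sides. Words related by $\equiv_L$ are both accepted or both rejected.

**Lemma 3.** *Let $v\equiv_{j-1}w$ and $\delta=\mathbf h^j(v)-\mathbf h^j(w)$. Then $\delta\in U_j$, and for every word $z$,*
$$\mathbf h^j(vz)-\mathbf h^j(wz)=A_j^{|z|}\delta .$$
*In particular, $vz\equiv_jwz$ implies $v\equiv_jw$.*

*Proof.* While $z$ is read, the arguments of $f_j$ agree in the two runs. This gives the displayed equation.

For $0\le t\le m$, let $\delta^i_t$ be the difference between the two runs in layer $i$ after $t$ letters of the common suffix of $v$ and $w$. We show by induction on $i\le j$ that $\delta^i_t\in U_i$ for $ie\le t\le m$, and that these differences vanish if $i<j$.

By induction, all layers below $i$ agree from time $(i-1)e$ on. Hence $\delta^i_t=A_i\delta^i_{t-1}$ for $t>(i-1)e$, and so $\delta^i_t\in U_i$ for $t\ge ie$. If $i<j$, then for these $t$ we have $A_i^{m-t}\delta^i_t=\delta^i_m=0$. As $A_i$ is injective on $U_i$, it follows that $\delta^i_t=0$.

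Thus $\delta=\delta^j_m\in U_j$. The last assertion follows from the injectivity of $A_j$ on $U_j$. ∎

**Theorem 4.** *Over wrap-around integers, every satisfiable time-invariant SSM accepts a word that has an SLP of size $O((Ldb)^2)$. If the gates are diagonal and $L$ and $b$ are fixed, it accepts a word of length $O(d^{L+1})$.*

*Proof.* Take an accepted word. If it is shorter than $m$, we are done. Otherwise let $u$ be its prefix of length $m$, and write $v\sim_jw$ for $uv\equiv_juw$. We construct sets $T_j$ of compressible words such that $T_j$ contains the empty word $\varepsilon$ and meets every $\sim_j$-class. Some word of $uT_L$ is then accepted.

*Loops act by translation.* Let $H_j=\{g: g\sim_j\varepsilon\}$. This set is closed under concatenation. For $g\in H_{j-1}$ define
$$\nu_j(g)=\mathbf h^j(ug)-\mathbf h^j(u).$$
Let $g,g'\in H_{j-1}$. By Lemma 3, $\nu_j(g)\in U_j$. Since $\pi$ divides $|g'|$, the same lemma gives $\mathbf h^j(ugg')-\mathbf h^j(ug')=\nu_j(g)$. Therefore
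$$\nu_j(gg')=\nu_j(g)+\nu_j(g'),\qquad g\sim_jg'\iff\nu_j(g)=\nu_j(g').\tag{2}$$
In particular, $g^{2^b}\in H_j$.

*Return words.* Fix a letter $a$. For a word $p$, choose $0\le i<\pi$ such that $\pi$ divides $|pa^iu|$. Then $pa^iu\in H_0$. Define
$$r(p)=a^iu\,(pa^iu)^{2^{bL}-1}.$$
Applying the preceding observation $L$ times gives $p\,r(p)=(pa^iu)^{2^{bL}}\in H_L$.

*Construction of $T_j$.* The set $T_0=\{a^iv: 0\le i<\pi,\ |v|\le m\}$ contains $\varepsilon$ and meets every $\sim_0$-class. Given $T_{j-1}$, let
$$C=\{p\sigma\,r(p') : p,p'\in T_{j-1},\ \sigma\in\Sigma,\ p\sigma\sim_{j-1}p'\}.$$
We have $C\subseteq H_{j-1}$, because $p\sigma\,r(p')\sim_{j-1}p'r(p')$.

We choose words $g_1,g_2,\dots$ such that the subset sums of $\nu_j(g_1),\dots,\nu_j(g_i)$ form a subgroup $K_i$ of order $2^i$. Start with $K_0=\{0\}$. If some $c\in C$ has $\nu_j(c)\notin K_i$, take the largest $l<b$ with $2^l\nu_j(c)\notin K_i$, and put $g_{i+1}=c^{2^l}$. Then $2\nu_j(g_{i+1})\in K_i$. Hence $K_i\cup(K_i+\nu_j(g_{i+1}))$ is a subgroup of twice the order.

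The process stops after some number $s\le e$ of steps. Put
$$G_j=\{g_1^{\epsilon_1}\cdots g_s^{\epsilon_s}:\epsilon_i\in\{0,1\}\},\qquad T_j=G_jT_{j-1}.$$
Then $\nu_j(G_j)=K_s$ is a group containing $\nu_j(C)$.

*Every class is met.* As $\varepsilon\in T_j$, it suffices to show that appending a letter to a word of $T_j$ gives a word that is $\sim_j$-equivalent to one in $T_j$. Let $g\in G_j$, $p\in T_{j-1}$ and $\sigma\in\Sigma$. Choose $p'\in T_{j-1}$ with $p\sigma\sim_{j-1}p'$, and put $c=p\sigma\,r(p')$. Choose $g'\in G_j$ with $\nu_j(g')=\nu_j(g)+\nu_j(c)$. Since $\nu_j(p'r(p'))=0$, equation (2) yields
$$gp\sigma\,r(p')=gc\ \sim_j\ g'\ \sim_j\ g'p'\,r(p').$$
We also have $gp\sigma\sim_{j-1}p\sigma\sim_{j-1}p'\sim_{j-1}g'p'$. By Lemma 3 we may cancel $r(p')$, which gives $gp\sigma\sim_jg'p'\in T_j$.

*Size.* Over all layers, at most $m$ words $g_i$ are chosen. Suppose those of layers below $j$ have nonterminals. A word of $T_{j-1}$ then needs $O(m)$ further rules, using repeated squaring for $a^i$. Its return word needs $O(m+bL)=O(m)$ rules, and a $2^l$-th power needs at most $b$. Thus each $g_i$ costs $O(m)$ rules, and each word of $uT_L$ has an SLP of size $O(m^2)$.

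If the gates are diagonal and $L,b$ are fixed, then $\pi$ and all exponents above are bounded by a constant. Words of $T_0$ have length $O(d)$, and each layer multiplies the length bound by $O(d)$. ∎

## 5 Complexity of Satisfiability

### 5.1 Upper Bounds

Unrolling (1) gives
$$\mathbf h^j_t=A_j^t\mathbf h^j_0+\sum_{s=1}^tA_j^{t-s}f_j(a_s,\mathbf h^1_s,\dots,\mathbf h^{j-1}_s).\tag{3}$$

**Theorem 5.** *Fix the depth $L$. Over wrap-around integers, satisfiability for $\mathfrak S_{\rm ti}$ is in $\mathrm{NP}^{\mathrm C_{L-1}\mathrm P}$ at unary bit-width and in $\mathrm{NP}^{\oplus\mathrm P}$ at constant bit-width. For $\mathfrak S_{\rm ti}\cap\mathfrak S_{\rm diag}$ at constant bit-width it is in NP.*

*Proof.* The last claim follows from the length bound of Theorem 4. For the others, guess an SLP of the size given there. Let $E_j$ map the instance, the SLP and a position $t$ to $(\mathbf h^1_t,\dots,\mathbf h^j_t)$. It remains to compute $E_L$ at the last position.

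Each nonterminal acts on the first layer by an affine map, and these maps can be computed bottom-up. Every prefix of the word is a concatenation of polynomially many words generated by nonterminals. Hence $E_1\in\mathrm{FP}$.

Suppose $E_{j-1}\in\mathrm{FP}^O$ for an oracle $O$. Each summand of (3) is then computable in $\mathrm{FP}^O$, using repeated squaring for the matrix powers. Represent its coordinates in $\{0,\dots,2^b-1\}$. Each coordinate of $\mathbf h^j_t$ is then the residue modulo $2^b$ of a function $F\in\#\mathrm P^O$. Since $\#\mathrm P^O\subseteq\mathrm{FP}^{\mathrm{PP}^O}$, induction gives $E_j\in\mathrm{FP}^{\mathrm C_{j-1}\mathrm P}$.

For constant $b$ we use a standard argument (cf. [7]). By Lucas' theorem, bit $i$ of $F$ is the parity of $\binom F{2^i}$. For fixed $i$ this function is in $\#\mathrm P^O$, as it counts sets of $2^i$ accepting paths. So the lowest $b$ bits of $F$ are decidable in $\oplus\mathrm P^O$. Theorem 2 and induction give $E_L\in\mathrm{FP}^{\oplus\mathrm P}$. ∎

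At unrestricted depth we cannot afford a polynomial blow-up in every layer. We avoid it by building a single circuit.

**Theorem 6.** *Over wrap-around integers, satisfiability for $\mathfrak S_{\rm ti}$ with binary bit-width and unrestricted depth is in CEXP(poly).*

*Proof.* Here "polynomial" refers to $|\mathcal S|+b$, with degree independent of $L$. We describe a threshold circuit with constant inputs. It has gates for the bits of $\mathbf h^j_t$, for every SLP within the bound of Theorem 4, every position $t$ and every layer $j$.

Each bit of a summand of (3) is a polynomial-time function of at most $m$ bits from lower layers. We compute it by its full disjunctive normal form. The exponentially many summands are added in constant depth, because iterated addition is in DLOGTIME-uniform $\mathrm{TC}^0$ [5]. Acceptance is another disjunctive normal form, and a final disjunction ranges over all SLP.

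This circuit has depth $O(L)$ and is true exactly when $\mathcal S$ is satisfiable. Its gates have names of some polynomial length $N$. Thresholds and wires are computable from the names in polynomial time.

Call a gate, a negated gate or a constant a *literal*. A non-constant literal is true if and only if at least $\theta$ of $2^N$ literals of smaller depth are true, where $1\le\theta\le2^N$. Missing wires count as false. To negate a gate, negate these literals and replace $\theta$ by $2^N+1-\theta$.

Add $2^N$ constants, of which $2^N+1-\theta$ are true. The literal $\lambda$ is then equivalent to $\mathsf My\,\lambda_y$, where $y\in\{0,1\}^{N+1}$ and $\lambda_y$ is computable in polynomial time. For a constant, put $\lambda_y=\lambda$. Starting from the output gate, $O(L)$ such substitutions lead to a constant, which is computable in polynomial time from the quantified strings. Padding with unused bits and quantifiers gives the required form. ∎

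### 5.2 Lower Bounds

An affine recurrence cannot reset an accumulator on command. We clear accumulators by repeating each sum with the opposite sign.

Let $\psi(y_1,\dots,y_{k+1})$ be a predicate on bit strings of lengths $n_1,\dots,n_{k+1}$, and let $N=k+\sum_in_i$. Split the lowest $N$ bits of a number $c$, most significant first, as
$$y_{k+1}\ s_k\,y_k\ \cdots\ s_1\,y_1,$$
where the $s_i$ are single bits. Call $c$ *$i$-ready* if $s_l=0$ and $y_l=1\cdots1$ for all $1\le l\le i$. Every number is $0$-ready.

A *driver* for $\psi$ is a stack of layers over a one-letter alphabet that signals infinitely many time steps, called *ticks* and numbered $c=0,1,2,\dots$. At tick $c$ it outputs the truth value of $\psi$ on the fields of $c$, the bits $s_i$, and whether $c$ is $i$-ready for each $i\le k$.

**Lemma 7.** *Let $Q_1,\dots,Q_k\in\{\exists,\mathsf M,\oplus\}$, with $n_i\le b-2$ whenever $Q_i\ne\oplus$. If $\oplus$ occurs, let $b$ be constant. A driver for $\psi$ can be extended in polynomial time by $k$ layers with identity gates, such that the resulting SSM is satisfiable if and only if*
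$$\exists y_{k+1}\,Q_ky_k\cdots Q_1y_1\ \psi .$$

*Proof.* Put $\psi_0=\psi$ and $\psi_i=Q_iy_i\,\psi_{i-1}$. Define weights by $\omega_i(\text{true})=1$, by $\omega_i(\text{false})=-1$ if $Q_i=\mathsf M$, and by $\omega_i(\text{false})=0$ otherwise. Let
$$W_i=\sum_{y_i}\omega_i(\psi_{i-1}).$$
For $Q_i=\oplus$, the formula $\psi_i$ holds if and only if $W_i$ is odd. Otherwise it holds if and only if $W_i>0$, and then $|W_i|\le2^{b-2}$. In both cases Lemma 1 recovers $\psi_i$ from $W_i$ modulo $2^b$.

We ensure by induction that the $i$-th new layer outputs the value of $\psi_i$ at every $i$-ready tick. It has one accumulator, initially $0$. At each $(i-1)$-ready tick it adds $(-1)^{s_i}\omega_i(\psi_{i-1})$, and at all other times it adds $0$. This increment is a difference of two bits computed by the preceding FNN.

Divide the ticks into maximal blocks on which the bits of $c$ above $s_i$ are constant. Within a block, the $(i-1)$-ready ticks enumerate all pairs $(s_i,y_i)$ in increasing order. Since $\psi_{i-1}$ does not depend on $s_i$, the increments in a block sum to zero. Each block therefore starts with accumulator $0$. Its unique $i$-ready tick is its last $(i-1)$-ready tick with $s_i=0$, and there the accumulator equals $W_i$.

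The SSM accepts at those $k$-ready ticks at which $\psi_k$ holds. Every value of $y_{k+1}$ occurs at some $k$-ready tick. ∎

**Theorem 8.** *Over wrap-around integers, satisfiability is*

1. *$\mathrm{NP}^{\mathrm C_{L-1}\mathrm P}$-hard for $\mathfrak S_{\rm ti}\cap\mathfrak S_{\rm diag}$ at each fixed depth $L$ and unary bit-width;*
2. *$\mathrm{NP}^{\oplus\mathrm P}$-hard for $\mathfrak S_{\rm ti}$ at depth two and each constant $b\ge3$;*
3. *PSPACE-hard for $\mathfrak S_{\rm ti}\cap\mathfrak S_{\rm diag}$ at unrestricted depth and each constant $b\ge3$;*
4. *NP-hard for $\mathfrak S_{\rm ti}\cap\mathfrak S_{\rm diag}$ at depth one and each constant $b\ge3$.*

*The first three bounds hold over a one-letter alphabet.*

*Proof.* For 1 and 2, take the formulas of Theorem 2, with the predicate written as a Boolean circuit $\psi$. For 3, take a quantified Boolean formula with one bit per quantifier. On a single bit, $\mathsf M$ coincides with $\forall$. In each case $N$ is polynomial. By Lemmas 1 and 7, it suffices to produce the lowest $N$ bits of the tick number.

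For 1, let $b=N+2$, $h_0=-1$ and $h_t=h_{t-1}+1$. Every step is a tick, with $c=t-1$, and Lemma 1 extracts its bits. The driver has one layer, so the total depth is $L$.

For 2, let the gate be block diagonal, with one cyclic permutation matrix for each of the first $N$ primes. Start each block at a unit vector. The product $\Pi$ of these primes is at least $2^N$. By Chinese remaindering, a polynomial-size circuit recovers $(t-1)\bmod\Pi$ from the state. The ticks are the times at which this residue is below $2^N$. At tick $c$, it equals $c\bmod2^N$.

For 3, let every step be a tick and use $N$ layers with gate $1$ and initial value $-1$. Layer $i+1$ adds $1$ whenever bits $0,\dots,i-1$ of $c=t-1$ are all zero. It then holds $\lfloor c/2^i\rfloor$ modulo $2^b$, whose parity is bit $i$ of $c$.

For 4, reduce from satisfiability of a circuit with $n$ inputs. Use the alphabet $\{1,\dots,n\}$ and let coordinate $i$ count the letter $i$. The output FNN evaluates the circuit on the parities of the counts. Every assignment arises from a non-empty word. ∎

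At binary bit-width, the weights in Lemma 1(3) are too long to write down. The next construction lets the model generate a large constant itself. It then uses overflow to read any chosen bit of an exponentially wide counter.

**Theorem 9.** *Over wrap-around integers, satisfiability for $\mathfrak S_{\rm ti}\cap\mathfrak S_{\rm diag}$ with binary bit-width and unrestricted depth is CEXP(poly)-hard, even over a one-letter alphabet.*

*Proof.* Let $X\in\mathrm{CEXP(poly)}$ and let $x$ be an input. We use the succinct Cook–Levin construction [15]. It expresses $\rho(x,\cdot)$ as an existentially quantified 3-CNF of exponential size whose $l$-th clause is computable from $x$ and $l$ in time polynomial in $|x|$. So $x\in X$ is equivalent to a formula as in Lemma 7, in which $k$ is polynomial, $Q_1=\exists$, the other $Q_i$ are $\mathsf M$, the string $y_{k+1}$ is empty, and $\psi$ is this 3-CNF.

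The bits $s_i$ and the readiness conditions are conjunctions of literals. Hence every output of the driver is a succinct 3-CNF in the lowest $N$ bits of $c$. After repeating formulas and clauses, we may call these formulas $F_q$ for $q<2^\gamma$, each with exactly $2^\eta$ clauses. Here $2^\gamma$ and $\eta$ are polynomial in $|x|$.

Choose a polynomially bounded $\beta$ such that
$$b=2^\beta,\qquad n=\gamma+\eta+\beta+2,\qquad b\ge\max(N,n)+2 .$$
Put $t_0=b-n$ and $\kappa=2^{t_0}$. The driver has six layers. Their initial states are $0$ unless specified.

*Layer 1* has initial state $1$, gate $2$ and increment $0$, so it holds $z=2^t$ modulo $2^b$. It outputs
$$\sigma_t=\min\bigl(\mathit{relu}(z),\mathit{relu}(2^{n-1}z)\bigr).$$
This is $2^t$ for $t<t_0$ and $0$ for $t\ge t_0$. The minimum of non-negative $u,u'$ is computed as $u-\mathit{relu}(u-u')$.

*Layer 2* has initial state $2$, gate $1$ and increment $\sigma_t$. Its state $z$ is $2^{t+1}$ for $t<t_0$ and $\kappa$ afterwards. It outputs $\kappa_t=z-2\sigma_t=\kappa\cdot[t\ge t_0]$.

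*Layer 3* has gate $1$ and increment $\kappa_t$. For $t\ge t_0$, its state $z$ satisfies $z-\kappa_t=(t-t_0)\kappa$. Bit $i$ of
$$\tau=(t-t_0)\bmod2^n$$
is therefore the sign bit of the even number $2^{n-1-i}(z-\kappa_t)$. The layer outputs these $n$ bits.

From time $t_0$ on, the steps form rounds of length $2^n$, numbered $c=0,1,\dots$. Split $\tau$, most significant first, into a bit $v$, a formula index $q<2^\gamma$, a clause index $l<2^\eta$ and an offset $o<2b$. A circuit computes the positions $p_1,p_2,p_3<N$ read by clause $l$ of $F_q$. All control bits below are conjoined with $[\kappa_t>0]$, so they vanish before $t_0$.

*Layer 4* has gate $1$ and adds $1$ at the last step of every round. At all other steps of round $c$, its state $z$ is $c$ modulo $2^b$. Let $\mu=2^{n-1}\kappa_t$, which is $2^{b-1}$ modulo $2^b$. Adding $\mu$ flips the sign bit, so
$$\hat c=\mathit{relu}(z)+\mathit{relu}(z+\mu)=c\bmod2^{b-1}.$$
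For a bit $\lambda$, the value $\mathit{relu}(\mu-1+\lambda)$ is $2^{b-1}-1$ if $\lambda=0$, and it is $0$ if $\lambda=1$. Hence
$$\mathit{relu}\bigl(\hat c-\mathit{relu}(\mu-1+\lambda)\bigr)=\lambda\hat c .$$
The layer outputs $[o=p_r]\cdot\hat c$ for $r=1,2,3$. These outputs are $0$ at the last step of a round, as $p_r<2b-1$. They are also $0$ before $t_0$, where $z=\mu=\lambda=0$.

*Layer 5* has three coordinates with gate $2$, whose increments are these three outputs. Consider the $2b$ steps with fixed $(v,q,l)$, and suppose the coordinates are $0$ beforehand. For $o\ge p_r$, coordinate $r$ holds $2^{o-p_r}\hat c$. It is $0$ again by offset $p_r+b<2b$, so the supposition holds by induction. At offset $b-1$ it is even and its sign bit is bit $p_r$ of $c$. At that offset, the FNN reports whether clause $l$ of $F_q$ is violated.

*Layer 6* has one coordinate with gate $1$ for each $q$. It adds $(-1)^v$ whenever a violated clause of $F_q$ is reported. Tick $c$ is the last step of round $c$ with $v=0$. At this step, coordinate $q$ holds the number of violated clauses of $F_q$, which is at most $2^\eta<2^{b-1}$. Lemma 1(2) gives the truth value of $F_q$. The second half of the round returns all coordinates to $0$.

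These layers form a driver of polynomial size, and $b$ has polynomially many digits. Lemma 7 completes the reduction. ∎

For comparison we turn to non-linear updates. The next proof adapts the Minsky-machine reduction of [1] to bounded counters.

**Theorem 10.** *Over wrap-around integers, satisfiability for two-layer SSM in $\mathfrak S_{\rm diag}$ is PSPACE-hard at each constant $b\ge3$, and EXPSPACE-hard at binary bit-width. With $b\ge4$, the same bounds hold for two-layer SSM in $\mathfrak S_{\rm ti}\cap\mathfrak S_{\rm diag}$ after either of these changes to the arithmetic:*

- *(a) overflow saturates;*
- *(b) numbers have one fractional bit and products are rounded down.*

*Proof.* Consider deterministic counter machines with increments, decrements and zero tests. A polynomial-space computation is simulated by such a machine with polynomially many counters bounded by $B=1$: use one counter per tape bit and keep the head position in the control state. An exponential-space computation is simulated with a fixed number of counters bounded by $B=2^{2^{p(n)}}$, for a polynomial $p$ [10].

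In both cases the machine is constructible in polynomial time and reaches its final state exactly when the computation accepts. We may assume that no transition is a self-loop and that none leaves the final state. In the second case, take $b=2^{p(n)}+4$.

The alphabet is the set of transitions. Layer 1 has the identity gate and stores the counters and a one-hot vector for the control state. A transition from $q$ to $q'$ adds $\mathbf e_{q'}-\mathbf e_q$ and its counter update.

As long as the input is a valid run, this layer holds the current configuration. The first invalid letter either makes a coordinate equal to $-1$ or tests a positive counter for zero. Up to and including that letter, nothing overflows, even after adding $1$ to a coordinate. So in each of the three arithmetics, the gadgets $[z\le0]$, $[z+1\le0]$ and NOR yield a bit $\mathit{err}_t$ that is $0$ before the first invalid letter and $1$ at it. Later values of $\mathit{err}_t$ are still bits.

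Layer 2 records in one coordinate whether an error has occurred.

- With an input-dependent gate, use $h_0=1$ and $h_t=(1-\mathit{err}_t)h_{t-1}$.
- Under (a), use $h_0=0$ and $h_t=h_{t-1}-\mathit{err}_t$. From the first error on, the state is negative.
- Under (b), use $h_0=0$ and $h_t=\frac12h_{t-1}-\mathit{err}_t$. From the first error on, the state lies in $[-2,-\frac12]$.

The output FNN accepts if $h_t=h_0$ and the control state is final. Thus the SSM accepts exactly the accepting run, if there is one. ∎

**Corollary 11.** *Every problem in Table 1 is complete for the class shown.*

*Proof.* Hardness follows from Theorems 8, 9 and 10, adding layers that copy their input where needed. Membership follows from Theorems 5 and 6 and from the PSPACE and EXPSPACE bounds of [1, Section 5.1], which hold for both classes of gates. ∎

The last construction also shows, without any complexity assumption, that Theorem 4 fails for input-dependent gates.

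**Corollary 12.** *Over wrap-around integers with $b=3$, there are satisfiable two-layer SSM in $\mathfrak S_{\rm diag}$ of dimension $O(n)$ whose accepted words require SLP of size at least $2^n/(4n^2)$.*

*Proof.* Take a machine with $O(n)$ transitions that counts through all values of $n$ Boolean counters. For each value it scans the counters in order, performing on each either a zero test or a decrement followed by an increment. Its unique accepting run contains $2^n$ distinct factors of length at most $2n$. The SSM of Theorem 10 accepts only this run.

A word with an SLP of size $s$ has at most $s\ell$ distinct factors of length $\ell$ [9]. Summing over $\ell\le2n$ gives $2^n\le4n^2s$. ∎

## 6 Outlook

The answer to the question of [1] depends on the arithmetic. Over wrap-around integers, time-invariant satisfiability at fixed depth and constant or unary bit-width is PSPACE-hard only if PSPACE collapses into the counting hierarchy. At binary bit-width it is EXPSPACE-hard only if $\mathrm{EXPSPACE}=\mathrm{CEXP(poly)}$. With saturation or downward rounding, both hardness results hold at depth two. In particular, our upper bounds do not cover models whose fractional decay factors are rounded at every step.

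Two quantitative questions remain. At fixed depth $L$ and binary bit-width, Theorem 6 uses $O(L)$ majority quantifiers, while Theorem 9 simulates $L-7$ of them. We have not determined the exact level. We also do not know whether the quadratic bound of Theorem 4 is optimal.
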